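# Observability by counting: a short proof for non-metric embedding in constant curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the observability theorem of Censi and Scaramuzza, which describes what can be recovered from similarities that are an unknown monotone function of distance. The points are assumed to fill an open set with connected closure, and the function to be strictly monotone near zero. The key observation is that the data reveal the number $\lceil s/t\rceil$ of steps of length $t$ needed to cover a short distance $s$. Hence short distances are determined up to one common factor. It follows that the points are determined up to isometry in spheres and hyperbolic spaces of dimension at least two, and up to isometry and scale in Euclidean space. Several clauses of the original statement are false if read literally. For these we give counterexamples and prove repaired versions, including the sharp condition for recovering the scale on the circle.

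**Index Terms**—observability, non-metric multidimensional scaling, ordinal embedding, camera calibration

## 1 INTRODUCTION

Calibrating a central camera means finding the direction of each pixel on the visual sphere. Censi and Scaramuzza [1] do this from correlations between pixels, modeled as an unknown decreasing function of angular distance. Their main theorem [1, Proposition 8] explains why this can work: in a curved space the data determine even the scale of the configuration, which is lost in Euclidean space. They reach it by comparing nested classes of transformations, in a supplementary appendix that we have not consulted.

*Uniqueness through midpoints:* The Euclidean question goes back to Shepard [2] and was settled by Kleindessner and von Luxburg [3], whose argument was simplified by Arias-Castro [4]. The method is to show that an order-preserving map preserves midpoints. Coda and Arias-Castro [5] recently treated the sphere. They obtain midpoints from a classification of cross-polytopes, and continue by repeated bisection and induction on the dimension. Their theorem needs only comparisons among triples, but at all distances, so neither it nor the theorem of [1] contains the other.

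*Uniqueness in geodesic spaces:* Two geodesic metrics that order all distances in the same way are proportional. Le Gouic [6] proves this by bisection. Dovgoshey and Petrov [7, Theorem 4.7] subdivide geodesics to show that the function relating the two metrics and its inverse are both subadditive, and then compare Dini derivatives. Their symmetric use of the triangle inequality is the closest precedent for our argument.

*Measurement by counting:* Counting copies of a small unit is the method of standard sequences in measurement theory [8]; see Beals and Krantz [9] for metrics induced by orders. Hop counts are also a familiar estimate of distance in geometric graphs [10].

*Contribution:* We show that one exact counting identity replaces the bisections, the induction on dimension and the analysis of subadditive functions. It needs only one short segment among the points, and only the similarities of nearby pairs. Two classical steps complete the proof for spheres, hyperbolic spaces and Euclidean spaces: one triangle fixes the scale, and Gram matrices [11] fix the positions. The plan of reducing to a change of scale and then excluding it by curvature is that of [1].

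We treat every clause of the original proposition, but some must be repaired:

- "Nonzero curvature" is read as constant nonzero curvature. Recovery up to a global isometry is proved for the curved spaces listed in [1, Table 1].
- The function is recovered only at distances that occur between the points.
- In a flat manifold that is not simply connected, the points must leave no large hole. On the circle, the printed inequality must be changed.
- "Sliding" needs a gap between components, across which the function is constant.

*Paper outline:* Section 2 states the problem. Section 3 contains the counting argument. Section 4 derives the theorem. Section 5 gives counterexamples to the unrepaired clauses. Appendix A treats general flat manifolds and finite samples.

## 2 PROBLEM FORMULATION

Let $\mathbb M$ be a complete connected Riemannian manifold of dimension $m\ge1$, with distance $d$.

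**Problem 1.** A set $\mathcal S\subset\mathbb M$ and a nonincreasing function $f:[0,\infty)\to\mathbb R$ are unknown. Recover them from the similarities $Y(x,y)=f(d(x,y))$, where the points $x,y\in\mathcal S$ are known only as labels.

**Definition 2.** The *informative radius* $\operatorname{infr}(f)$ is the supremum of the $r\le\operatorname{diam}\mathbb M$ for which $f$ is strictly decreasing on $[0,r]$. The pair $(\mathcal S,f)$ is *admissible* if $\mathcal S$ is nonempty and open, its closure is connected, and $\operatorname{infr}(f)>0$.

These are the hypotheses of [1]. They imply that, for every $\eta>0$, any two points of $\mathcal S$ are joined by a finite chain in $\mathcal S$ with steps shorter than $\eta$. Otherwise $\mathcal S$, and hence its closure, would split into two parts at distance at least $\eta$.

**Definition 3.** A *competitor* is a map $\varphi:\mathcal S\to\mathbb M$ together with a nonincreasing function $f'$ such that
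$$Y(x,y)=f'(d'(x,y)),\qquad\text{where } d'(x,y)=d(\varphi(x),\varphi(y)).$$

A larger similarity forces a smaller distance in both solutions, so
$$d(x,y)<\min\{d(z,w),\operatorname{infr}(f)\}\ \Longrightarrow\ d'(x,y)<d'(z,w).\tag{1}$$

For an admissible pair, this has two immediate consequences. Taking $x=y$ shows that $\varphi$ is injective. The image $\varphi(\mathcal S)$ is then an uncountable subset of a separable space, so $d'(z,w)$ can be made arbitrarily small with $z\ne w$. By (1), $\varphi$ is uniformly continuous.

## 3 WHEN DO SIMILARITIES DETERMINE RATIOS OF DISTANCES?

Say that a solution has a *ruler* of length $\ell>0$ if its points include a minimizing geodesic segment of length $\ell$, and its function is strictly decreasing on $[0,\ell]$. Every admissible pair has a ruler.

**Definition 4.** Given similarity values $a$ and $b$, let $N(a,b)$ be the least $k$ for which there are $x_0,\dots,x_k\in\mathcal S$ with
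$$Y(x_0,x_k)\le a\qquad\text{and}\qquad Y(x_{i-1},x_i)\ge b\quad(1\le i\le k).$$

This number depends only on the data.

**Proposition 5.** *If $(\mathcal S,f)$ has a ruler of length $\ell$, then*
$$N(f(s),f(t))=\lceil s/t\rceil\qquad\text{for all } s,t\in(0,\ell).$$

*Proof:* The conditions say that the endpoints are at least $s$ apart and that each step has length at most $t$. The triangle inequality gives $kt\ge s$. Cutting a segment of length $s$ into $\lceil s/t\rceil$ equal parts attains the bound. $\square$

**Corollary 6.** *Let $(\mathcal S,f)$ be admissible. For every competitor with a ruler, there are $\alpha,\varepsilon>0$ such that*
$$d'(x,y)=\alpha\,d(x,y)\qquad\text{whenever } d(x,y)<\varepsilon.\tag{2}$$

*Proof:* By injectivity and uniform continuity, choose $\varepsilon$ so that $0<d<\varepsilon$ makes $d$ and $d'$ positive and shorter than the respective rulers. For two such pairs, evaluate $N(Y(x,y),Y(z,w))$ in both solutions:
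$$\left\lceil\frac{d(x,y)}{d(z,w)}\right\rceil=\left\lceil\frac{d'(x,y)}{d'(z,w)}\right\rceil.$$
As $d(z,w)\to0$, this integer tends to infinity, so the quotient of the two fractions tends to $1$. Thus
$$\frac{d'(x,y)}{d(x,y)}=\lim_{d(z,w)\to0}\frac{d'(z,w)}{d(z,w)},$$
and the right side does not depend on $(x,y)$. $\square$

We call $\alpha$ the *scale* of the competitor. Corollary 6 already compares any two admissible solutions, which is what recovery under the hypotheses of [1] requires. The next lemma serves only to extend the comparison to arbitrary competitors.

**Lemma 7.** *Every competitor of an admissible pair has a ruler.*

*Proof:* By invariance of domain, a continuous injection between manifolds of the same dimension has open image [12, Theorem 2B.3]. So $\varphi(\mathcal S)$ contains a segment. (Section A-3 gives an elementary substitute in constant curvature.)

Fix $x\in\mathcal S$. For $0\le a<b$ with $b$ small, the points $y\in\mathcal S$ with $d(x,y)<\operatorname{infr}(f)$ and $a<d'(x,y)<b$ form an open set. It is nonempty, by continuity along a segment starting at $x$. If $f'$ were constant on $[a,b]$, then $Y(x,\cdot)$, and hence $d(x,\cdot)$, would be constant on this open set, which is impossible. $\square$

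## 4 OBSERVABILITY ANALYSIS

In Lemmas 8–10, $(\mathcal S,f)$ is admissible and $(\varphi,f')$ is any competitor, with $\alpha$ and $\varepsilon$ as in (2).

*Curvature:* A curved space has no similar figures of different sizes. One triangle is enough to see this.

**Lemma 8.** *If $m\ge2$ and $\mathbb M$ has constant curvature $\kappa\ne0$, then $\alpha=1$.*

*Proof:* Normalize $\kappa=\pm1$, and put $C=\cos$ or $C=\cosh$ accordingly. The median $h(t)$ of a small equilateral triangle of side $2t$ satisfies the Pythagorean relation $C(2t)=C(t)\,C(h(t))$. Since $-\kappa\log C(u)=u^2/2+\kappa u^4/12+O(u^6)$, we get
$$h(t)^2=3t^2+\kappa t^4+O(t^6).$$
Place such a triangle near a fixed point of $\mathcal S$. By (2), its vertices go to those of an equilateral triangle of side $2\alpha t$. The foot of a median goes to a point at distance $\alpha t$ from both ends of a side, which is again the foot of a median. Hence $h(\alpha t)^2=\alpha^2h(t)^2$ for all small $t$. The coefficients of $t^4$ give $\alpha^4=\alpha^2$. $\square$

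*Isometries:* Once the scale is fixed, short distances determine the whole configuration.

**Lemma 9.** *If $\mathbb M$ is $\mathbb R^m$, $\mathbb S^m$ or $\mathbb H^m$, a map $\varphi:\mathcal S\to\mathbb M$ that preserves distances below $\varepsilon$ is the restriction of an isometry of $\mathbb M$.*

*Proof:* Let $U\subset\mathcal S$ be a nonempty open set in which all distances are below $\varepsilon$. View $\mathbb S^m$ and $\mathbb H^m$ as the unit sphere and the hyperboloid in $\mathbb R^{m+1}$. In the Euclidean case, translate one point of $U$ and its image to the origin. Distances then determine inner products (Lorentzian for $\mathbb H^m$), so $\varphi$ preserves inner products on $U$.

Choose a basis $(v_i)$ of the ambient space inside $U$, and define a linear map by $Av_i=\varphi(v_i)$. It preserves the inner product. For $x\in U$, the vector $\varphi(x)-Ax$ is orthogonal to every $Av_i$, so it vanishes. Thus $\varphi$ agrees on $U$ with an isometry. The same computation shows that this isometry is unique.

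Let $\Phi_x$ be the isometry obtained from $U=\mathcal S\cap B(x,\varepsilon/2)$. If $d(x,y)<\varepsilon/2$, the two sets overlap, so $\Phi_x=\Phi_y$. Following chains shows that $\Phi_x$ is independent of $x$. $\square$

*The circle:* In $\mathbb S^1$ the closure of $\mathcal S$ is an arc of length $L\le2\pi$, and we write $\operatorname{rad}(\mathcal S)=L/2$. The scale becomes observable when $f$ is informative across the missing arc.

**Lemma 10.** *If $\mathbb M=\mathbb S^1$ and $L+\operatorname{infr}(f)>2\pi$, then $\alpha=1$.*

*Proof:* Note that $L>\pi$. After discarding at most one point, identify $\mathcal S$ with a dense open subset of $(0,L)$. By (2), on every short interval $\varphi$ has the form $x\mapsto\pm\alpha x+c\pmod{2\pi}$. These formulas agree along chains, so one of them holds throughout.

Every $u\in(0,L)$ is a difference of two points of $\mathcal S$, because $\mathcal S$ and $\mathcal S+u$ both meet $(u,L)$ in dense open sets. Writing $\|u\|$ for the distance from $u$ to $2\pi\mathbb Z$, we obtain $f(\|u\|)=f'(\|\alpha u\|)$. For $2\pi-L<t<\operatorname{infr}(f)$, take $u=t$ and $u=2\pi-t$:
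$$f'(\|\alpha t\|)=f(t)=f'(\|\alpha(2\pi-t)\|).$$
These values $f(t)$ are distinct, and a monotone function takes only countably many values more than once. So $\|\alpha t\|=\|\alpha(2\pi-t)\|$ for uncountably many $t$.

For each such $t$, either $2\pi\alpha$ or $\alpha(2\pi-2t)$ lies in $2\pi\mathbb Z$. The latter holds for only finitely many $t$, so $\alpha$ is an integer. If $\alpha\ge2$, two points of $\mathcal S$ differing by $2\pi/\alpha<L$ would have the same image. $\square$

*Main result:* A *linear warping* of ratio $\alpha$ is a map that multiplies all distances by $\alpha$ [1]. Let $\delta(\mathcal S)=\sup_{q\in\mathbb M}d(q,\mathcal S)$ be the radius of the largest hole in $\mathcal S$. Let $\sigma$ be the infimum of the lengths of noncontractible loops in $\mathbb M$.

**Proposition 11.** *Let $(\mathcal S,f)$ be admissible, and let $(\varphi,f')$ be any competitor, with scale $\alpha$.*

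1. *If $m\ge2$ and $\mathbb M$ has constant nonzero curvature, then $\alpha=1$. If moreover $\mathbb M$ is $\mathbb S^m$ or $\mathbb H^m$, then $\varphi$ is the restriction of an isometry, and $f'=f$ at every distance occurring in $\mathcal S$.*
2. *If $\mathbb M=\mathbb R^m$, then $\varphi$ is the restriction of a linear warping, and $f'(\alpha t)=f(t)$ at every distance $t$ occurring in $\mathcal S$. Every linear warping gives a competitor.*
3. *If $\mathbb M$ is flat and not simply connected, and*
$$2\delta(\mathcal S)<\min\{\operatorname{infr}(f),\sigma/2\},\tag{3}$$
*then $\alpha\ge1$. Thus the true scale is recovered as the smallest one consistent with the data. For $\mathbb S^1$, condition (3) reads*
$$2\operatorname{rad}(\mathcal S)+\operatorname{infr}(f)>2\pi,\tag{4}$$
*and all the conclusions of part 1 then hold.*

*For sets that are not admissible, two further ambiguities arise.*

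4. *(Sliding.) Suppose $\mathcal S=\mathcal S_1\cup\mathcal S_2$, the gap $g=\inf\{d(x,y):x\in\mathcal S_1,\,y\in\mathcal S_2\}$ exceeds $\operatorname{infr}(f)$, and $f$ is constant beyond $\operatorname{infr}(f)$. Any isometry that moves each point of $\mathcal S_2$ by less than $g-\operatorname{infr}(f)$ can be applied to $\mathcal S_2$ alone without changing $Y$.*
5. *(Wiggling.) If $\mathcal S$ is finite, every small enough perturbation of it gives a competitor. Suppose its $n$ points are independent and uniform in a fixed bounded open subset $\Omega$ of $\mathbb R^m$, $\mathbb S^m$ or $\mathbb H^m$, and $f$ is fixed with $\operatorname{infr}(f)>0$. Then the set $W\subset\Omega$ of positions available to one point, with the others held fixed, has expected diameter $O(1/n^2)$. In particular, its expected diameter and volume are $o(1/n)$.*

*Proof:* Part 1 follows from Lemmas 8 and 9, since $d'=d$ gives $f'(d)=Y=f(d)$. For part 2, apply Lemma 9 to $\varphi/\alpha$. Conversely, a linear warping reproduces the data with $f'(t)=f(t/\alpha)$. Part 3 for the circle follows from Lemmas 10 and 9; general flat manifolds are treated in Section A-1.

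In part 4, distances within each piece are unchanged, and distances between the pieces stay above $\operatorname{infr}(f)$.

In part 5, a small perturbation preserves the finitely many strict inequalities between distances. A larger similarity therefore still has a smaller distance, and linear interpolation supplies $f'$. The rate is proved in Section A-2. $\square$

**Table 1: What the data determine for an admissible pair**

| space | condition | points determined up to | Corollary 6 is followed by |
|---|---|---|---|
| $\mathbb S^m$, $\mathbb H^m$ | $m\ge2$ | isometry | Lemmas 8 and 9 |
| $\mathbb R^m$ | none | isometry and scale | Lemma 9 |
| $\mathbb S^1$ | (4) | isometry | Lemmas 10 and 9 |

## 5 WHY ARE THE REPAIRS NEEDED?

Values of $f$ at distances that do not occur never enter the data. The other repairs are explained by the following examples.

**Example 12** (The circle). The condition printed in [1, eq. (2)] is $\operatorname{rad}(\mathcal S)+\operatorname{infr}(f)\ge\pi$. When $\operatorname{infr}(f)=\pi$ it holds for every arc, although a short arc can clearly be shrunk.

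In fact, (4) is sharp. Suppose $0<r\le\pi$ and $L+r\le2\pi$. Take $\mathcal S=(0,L)$ and $f(t)=\max\{1-t/r,0\}$. For $0<\alpha<1$, put $\varphi(x)=\alpha x$ and $f'(t)=f(t/\alpha)$. Two points differing by $u$ have similarities
$$f(\min\{u,\,2\pi-u\})\qquad\text{and}\qquad f(\min\{u,\,2\pi/\alpha-u\})$$
in the two solutions. The second entry of each minimum exceeds $r$, so both similarities equal $f(u)$.

The benchmarks with observable scale in [1, Table 9] have $L=315^\circ$ and $\operatorname{infr}(f)\ge90^\circ$, so they satisfy (4).

**Example 13** (Small sets in flat manifolds). In any flat manifold, a small ball can be shrunk about its center, whatever $f$ is. A condition on $\operatorname{infr}(f)$ alone therefore cannot determine the scale.

**Example 14** (Other curved manifolds). Multiply the round metric tensor of $\mathbb S^2$ by $(1+\eta\chi)^2$, where $\chi$ is smooth, equals $0$ near the south pole and equals $1$ near the north pole. For small $\eta>0$, the curvature is everywhere positive. Yet reflection in the equator multiplies all distances in a small southern cap by $1+\eta$, so its scale is not observable.

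A closed hyperbolic surface has constant curvature and only finitely many isometries, while a small disc in it can be rotated through any angle. Recovery up to a global isometry thus fails there.

**Example 15** (Sliding). In [1], sliding is asserted when the Hausdorff distance between components exceeds $\operatorname{infr}(f)$. Take $\mathcal S=(-10,0)\cup(3,13)\subset\mathbb R$, where that distance is $13$. Holding the first interval fixed forces $f'=f$ on $[0,10)$. If $f$ is strictly decreasing near $3$, the cross distances just above $3$ are determined, and the second interval cannot slide. This happens when $\operatorname{infr}(f)=5$. It also happens when $\operatorname{infr}(f)=1$, if $f$ is constant only on $[1,2]$.

## 6 CONCLUSIONS

For admissible pairs, counting steps determines short distances up to a common factor, on any complete connected Riemannian manifold. Constant nonzero curvature fixes this factor, as does an informative gap on the circle. In $\mathbb R^m$, $\mathbb S^m$ and $\mathbb H^m$, linear algebra then recovers the positions.

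*Future work:* Like the estimate in [1], our bound on wiggling moves one point at a time. Rates for moving all points at once are known in Euclidean space [4], [13]. A finite-sample version of Proposition 5 might give such rates on the sphere.

## APPENDIX A

### A-1 General flat manifolds

Assume (3), put $r=\min\{\operatorname{infr}(f),\sigma/2\}$, and suppose that $\alpha<1$. Let $p:\mathbb R^m\to\mathbb M$ be the universal covering, and let $T=p^{-1}(\mathcal S)$. Then $\sigma$ is the infimum of the distances between distinct points with the same projection. Hence $d(px,py)=|x-y|$ whenever $|x-y|\le\sigma/2$.

By (2) and Lemma 9, near each $x\in T$ the map $\varphi\circ p$ agrees with $\psi_x=p\circ A_x$, where $A_x$ is a linear warping of $\mathbb R^m$ of ratio $\alpha$. Two maps of this form that agree on an open set agree everywhere, because their affine lifts differ by a deck transformation.

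*Step 1: If (2) holds with some $\varepsilon\le r$, then $\psi_x=\psi_y$ for $x,y\in T$ with $|x-y|<\varepsilon$.*

Choose a lift $q$ of $\varphi(py)$ with $|A_xx-q|=d'(px,py)<\sigma/2$. For all $u$ near $x$,
$$|A_xu-q|=d'(pu,py)=\alpha|u-y|=|A_xu-A_xy|.$$
An open set cannot be equidistant from two distinct points, so $q=A_xy$. Thus $\varphi\circ p=\psi_x$ on $T\cap B(x,\varepsilon)$, which proves the claim.

*Step 2: Equation (2) holds with $\varepsilon=r$.*

Let $x,y\in\mathcal S$ with $t=d(x,y)\in(0,r)$, and let $\eta>0$ be small. Since $\mathcal S$ is open and $t<\sigma/2$, some point of $\mathcal S$ is farther than $t$ from $x$. Join $x$ to it by a chain with steps below $\eta$, and lift this to such a chain $x_0,\dots,x_k$ in $T$. There are indices $i,j$ with
$$t-\eta<|x_i-x_0|<t<|x_j-x_0|<t+\eta<r.$$
By Step 1, $\psi$ is the same all along the chain. So $d'=\alpha d$ for the pairs $(px_0,px_i)$ and $(px_0,px_j)$. Now (1) gives $\alpha(t-\eta)<d'(x,y)<\alpha(t+\eta)$. Let $\eta\to0$.

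*Step 3: Contradiction.*

Every point of $\mathbb R^m$ is at distance at most $\delta(\mathcal S)<r/2$ from $T$. Following a straight line, we can therefore join any two points of $T$ by a chain in $T$ with steps below $r$. By Steps 1 and 2, $\varphi\circ p=p\circ A$ on $T$ for a single linear warping $A$.

For every deck transformation $\gamma$, we have $p\circ A\circ\gamma=p\circ A$ on $T$, and hence everywhere. So $A$ sends distinct points with the same projection to distinct points with the same projection. This gives $\alpha\sigma\ge\sigma$, contradicting $\alpha<1$. $\square$

### A-2 The size of wiggling

Let the points be $s_1,\dots,s_n$, with $s_n$ the one that moves. Fix $0<\rho<\operatorname{infr}(f)$ such that $\Omega$ contains a ball of radius $2\rho$. Constants below depend only on $\Omega$ and $\rho$. From the fixed points, take three disjoint groups of size $\lfloor(n-1)/3\rfloor$.

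*Anchors.* For $x_0\in\overline\Omega$, the open set $\{a\in\Omega:0<d(a,x_0)<\rho\}$ contains independent points $a_0,\dots,a_m$. Independence is affine in $\mathbb R^m$, and linear in the two curved models. Any point $y$ is an affine function of the numbers $d(y,a_i)^2$, or $C(d(y,a_i))$ in the curved case. Since $\Omega$ is bounded,
$$d(x,y)\le K\max_i|d(x,a_i)-d(y,a_i)|\qquad(x,y\in\Omega).\tag{5}$$
One constant $K$ works when each $a_i$ varies in a small ball. Moreover, for some $\rho_0>0$, all these anchors satisfy $d(x,a_i)\in[2\rho_0,\rho-\rho_0]$ when $x$ is near $x_0$.

By compactness, finitely many such balls and one choice of $K,\rho_0$ serve all $x\in\overline\Omega$. Except with exponentially small probability, the first group meets every one of these balls, and so supplies anchors for $s_n$. Condition on $s_n$ and the first group, and put $t_i=d(s_n,a_i)$.

*Nearby distances.* Let $J\subset[\rho_0,\rho]$ be an interval of length $\eta$. Two uniform points have their distance in $J$ with probability at least $c\eta$, where $c>0$. Conditionally on either point, this probability is $O(\eta)$. Both bounds follow from the volume of a spherical shell.

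Let $Z$ count the pairs in the second group with distance in $J$. Then $\mathbb EZ\ge c'n^2\eta$ for large $n$. Disjoint pairs are independent, so $\operatorname{Var}Z=O(n^2\eta+n^3\eta^2)$. Chebyshev's inequality gives
$$\Pr(Z=0)=O(n^{-2}\eta^{-1}+n^{-1}).$$
The third group is independent of the second, so both miss $J$ with probability $O(n^{-4}\eta^{-2}+n^{-2})$.

*The bound.* Let $\eta\le\rho_0$. Suppose that each of the intervals $(t_i-\eta,t_i)$ and $(t_i,t_i+\eta)$ contains a distance between fixed points. By (1), every $y\in W$ satisfies $|d(y,a_i)-t_i|<\eta$ for all $i$. By (5), $\operatorname{diam}W\le2K\eta$. Hence
$$\Pr(\operatorname{diam}W>2K\eta)=O(n^{-4}\eta^{-2}+n^{-2}).$$
Integrate in $\eta$. Use the bound $1$ for $\eta<n^{-2}$, and use the bound at $\rho_0$ for $\eta>\rho_0$, recalling that $\operatorname{diam}W\le\operatorname{diam}\Omega$. The result is $\mathbb E\operatorname{diam}W=O(n^{-2})$. Finally, $\operatorname{vol}W=O(\operatorname{diam}W)$ because $\Omega$ is bounded. $\square$

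### A-3 Avoiding invariance of domain

In constant curvature, the segment in Lemma 7 can be found with a regular simplex, in the spirit of [3]–[5]. The argument is local, so we use the models of Lemma 9.

If $0<d(x,y)=d(z,w)<\operatorname{infr}(f)$, move $y$ slightly toward $x$. Then (1) and continuity give $d'(x,y)\le d'(z,w)$, and symmetry gives equality.

Choose in $\mathcal S$ the $m$ vertices of a small regular simplex, and a short segment $I$ through its center and perpendicular to it. The images $q_1,\dots,q_m$ of the vertices are distinct and pairwise equidistant, and each point of $\varphi(I)$ is equidistant from them.

The Gram matrix of the vectors $q_i-q_1$, $i\ge2$, is a positive multiple of $\mathrm{Id}+\mathbf 1\mathbf 1^{\top}$, so they are independent. Equidistance therefore imposes $m-1$ independent linear equations (affine in $\mathbb R^m$), whose solutions lie on one geodesic. The set $\varphi(I)$ is connected and has more than one point, so it contains a segment. $\square$

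## REFERENCES

[1] A. Censi and D. Scaramuzza. "Calibration by correlation using metric embedding from non-metric similarities". In: *IEEE Trans. on Pattern Analysis and Machine Intelligence* 35.10 (2013), pp. 2357–2370.

[2] R. N. Shepard. "Metric structures in ordinal data". In: *J. of Mathematical Psychology* 3 (1966).

[3] M. Kleindessner and U. von Luxburg. "Uniqueness of ordinal embedding". In: *Conference on Learning Theory*, PMLR 35 (2014), pp. 40–67.

[4] E. Arias-Castro. "Some theory for ordinal embedding". In: *Bernoulli* 23 (2017). arXiv:1501.02861.

[5] E. Coda and E. Arias-Castro. "Theoretical foundations of ordinal spherical multidimensional scaling". 2026. arXiv:2609.07852.

[6] T. Le Gouic. "Recovering metric from full ordinal information". 2015. arXiv:1506.03762.

[7] O. Dovgoshey and E. Petrov. "Weak similarities of metric and semimetric spaces". 2012. arXiv:1209.1820.

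[8] D. H. Krantz, R. D. Luce, P. Suppes, and A. Tversky. *Foundations of Measurement*. Vol. I. Academic Press, 1971.

[9] R. Beals and D. H. Krantz. "Metrics and geodesics induced by order relations". In: *Mathematische Zeitschrift* 101 (1967).

[10] J. Díaz, C. McDiarmid, and D. Mitsche. "Learning random points from geometric graphs or orderings". 2018. arXiv:1809.09879.

[11] G. Young and A. S. Householder. "Discussion of a set of points in terms of their mutual distances". In: *Psychometrika* 3 (1938).

[12] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[13] J. S. Ellenberg and L. Jain. "Convergence rates for ordinal embedding". 2019. arXiv:1904.12994.
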